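# A Short Derivation of the Inverse Marginalizing Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent structure influence model replaces a joint distribution on a product of finite state spaces by its marginals. It returns to the joint space through the pseudoinverse $B^+$ of the marginalizing operator $B$. Dong's thesis gives $B^+$ in closed form and proves the formula by checking the four Penrose conditions. We derive the same formula, for any number of processes and any numbers of states, from the fact that the marginals of one function have equal totals. This reduces the problem to one linear equation in one unknown. The formula is not new, and our contribution is the proof.

Chapter 0 fixes the notation and reviews earlier work. Chapter 1 describes the setting and the idea. Chapter 2 proves the formula and then treats the remaining theorems of the thesis, two of which contain identities that fail as printed. Chapter 3 works two examples, and Chapter 4 concludes.

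## Chapter 0. Notation and Preliminaries

This chapter defines the marginalizing operator and the pseudoinverse, and then reviews the known ways of computing one from the other.

Let $C,m_1,\dots,m_C$ be positive integers, and put

$$
\Omega=\prod_{c=1}^C\{1,\dots,m_c\},\qquad N=\prod_c m_c,\qquad \sigma=\sum_k\frac1{m_k},\qquad r_c=\sum_{k\ne c}\frac1{m_k}.
$$

A column vector $f\in\mathbb R^\Omega$ is a function of the joint state. We write $E$ for the average over a uniformly random state $S=(S_1,\dots,S_C)\in\Omega$. The coordinates $S_c$ are then uniform and independent. We write $\delta$ for the Kronecker delta and $\mathbf 1$ for an all-ones matrix of the appropriate size.

**Definition 1.** The *marginalizing operator* is the $N\times\sum_c m_c$ matrix with entries $B_{s,(c,i)}=\delta(s_c,i)$.

Split a vector $x\in\mathbb R^{\sum m_c}$ into blocks $x_c\in\mathbb R^{m_c}$. Then $B$ adds the blocks, and $B^T$ takes marginals:

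$$
(Bx)(s)=\sum_k x_k(s_k),\qquad (B^Tf)_c(i)=\sum_{s:\,s_c=i}f(s)=\frac N{m_c}\,E[f\mid S_c=i].
$$

**Definition 2.** The *pseudoinverse* of a real matrix $A$ is the matrix $A^+$ such that $AA^+A=A$, $A^+AA^+=A^+$, and both $AA^+$ and $A^+A$ are symmetric.

Penrose [8] proved that every real matrix has exactly one pseudoinverse. This is the only outside result in the proof of Theorem 1, and the thesis assumes it too [3, Definition 3]. The definition gives

$$
B^+=(B^+B)^TB^+=B^T(B^+)^TB^+,\qquad B^TBB^+=(BB^+B)^T=B^T. \tag{0.1}
$$

Dong [3, Theorem 1] stated the closed form for $B^+$. His proof tabulates $B^TB$ and $B^+B$, with three cases each, and reads three Penrose conditions from the second table. A separate expansion of $BB^+$ gives the fourth.

Romero [9] used Lagrange multipliers to project onto the matrices with prescribed, consistent row and column sums, and extended the result to arrays of higher dimension; see [2, Remark 3.5]. Bauschke, Singh and Wang [2, Theorem 2.4] computed the pseudoinverse for two factors, allowing weights and Hilbert–Schmidt operators. Their argument is the closest to ours. They write down a candidate and verify the two properties expressed by (0.1). The equality of totals also appears in their Proposition 2.2. Mullins et al. [7] treated arbitrary families of marginals through an orthogonal decomposition and Kronecker products.

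In statistics, $B$ is the design matrix of a balanced additive model. Solving its normal equations under a side condition is classical; see John [6]. The conditional means below are those of the Hájek projection [5]. We claim none of these ingredients as new.

## Chapter 1. Introduction

The influence model of Asavathiratham [1] describes $C$ interacting processes through their marginal distributions. Dong's linear approach passes from a joint transition matrix $G$ to the much smaller matrix $B^+GB$. The thesis numbers five theorems. We take its Theorem 1, the formula for $B^+$, as the main one, since its Theorems 2 and 3 and its linear inference algorithm rest on that formula.

### 1.1 The Idea of the Derivation

The vector $x=B^+f$ fits $f$ by a sum $\sum_k x_k(s_k)$. If we fix the state of process $c$ and average over the others, each other block contributes only its mean. By (0.1), the blocks of $x$ are marginals of a single function, so all these means are determined by one number, their common total. A second average finds that number. Since $B^+$ is known to exist, solving for it leaves nothing to verify.

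### 1.2 The Influence Process

The following definition is needed only after the main proof. We use the normalization of [3, Section 2.2].

**Definition 3.** An *influence matrix* has entries $H(c,k,i,j)=d^{(c,k)}A^{(c,k)}_{ij}$. Here each $A^{(c,k)}$ is an $m_c\times m_k$ row-stochastic matrix, $d^{(c,k)}\ge0$, and $\sum_c d^{(c,k)}=1$. In the associated *influence process*, the initial states are independent, and the joint state moves from $s$ to $t$ with probability $\prod_k\sum_c H(c,k,s_c,t_k)$. At each time, every process emits an observation through a memoryless channel from its own state.

## Chapter 2. The Inverse Operator and the Influence Model

We first derive $B^+$. We then obtain the matrices of the linear approach from it, and close with the two theorems of the non-linear approach.

### 2.1 The Pseudoinverse of the Marginalizing Operator

**Theorem 1** (Dong [3, Theorem 1]). *For all positive integers $C,m_1,\dots,m_C$,*

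$$
B^+=\frac{1}{\sum_c\prod_{k\ne c}m_k}\left(D_1B^T+D_2\mathbf 1\right), \tag{2.1}
$$

*where $D_1$ and $D_2$ are diagonal, with entries $\sum_k m_c/m_k$ and $-\sum_{k\ne c}1/m_k$, respectively, in position $(c,i)$. Equivalently, for every $f\in\mathbb R^\Omega$,*

$$
(B^+f)_c(i)=E[f\mid S_c=i]-\frac{r_c}{\sigma}\,Ef. \tag{2.2}
$$

*Proof.* Let $x=B^+f$. By (0.1), $x=B^Tg$ for some $g$, and $B^TBx=B^Tf$.

The first equation says that the blocks $x_k$ are the marginals of $g$. They therefore have a common total $\tau$, and $x_k$ has mean $\tau/m_k$.

The second says that $\sum_k x_k(S_k)$ and $f(S)$ have the same mean given $S_c=i$. Since the coordinates are independent, this reads

$$
x_c(i)+\tau r_c=E[f\mid S_c=i].
$$

Averaging over $i$ gives $\tau\sigma=Ef$, which proves (2.2). For the indicator $f$ of a state $s$, formula (2.2) becomes

$$
B^+_{(c,i),s}=\frac{m_c\sigma\,\delta(s_c,i)-r_c}{N\sigma}. \tag{2.3}
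$$

This is (2.1), because $N\sigma=\sum_c\prod_{k\ne c}m_k$. ∎

The proof uses only that the coordinates are uniform and *pairwise* independent. Hence (2.2) and (2.3) also hold when the rows of $B$ are indexed by any orthogonal array of strength two, with $N$ its number of rows.

### 2.2 The Matrices of the Linear Approach

The formulas for $B^+GB$ and $BHB^+$ in [3, Theorem 2], and the formula of [3, Theorem 3], now follow by substitution.

**Corollary 2.** *(a) For every $N\times N$ matrix $G$,*

$$
(B^+GB)(c,k,i,j)=\frac{m_c}{N}\sum_{\substack{s,t:\\ s_c=i,\ t_k=j}}G(s,t)-\frac{r_c}{N\sigma}\sum_{s,t:\ t_k=j}G(s,t).
$$

*If $G$ is row-stochastic, each row of block $(c,k)$ sums to $1/(m_c\sigma)$, and these numbers sum to $1$ over $c$.*

*(b) For every probability distribution $P$ on $\Omega$,*

$$
(B^+\operatorname{diag}(P)B)(c,k,i,j)=\frac{m_c}{N}P(s_c=i,\ s_k=j)-\frac{r_c}{N\sigma}P(s_k=j).
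$$

*(c) For every influence matrix $H$,*

$$
(BHB^+)(s,t)=\sum_{c,k}\frac{m_k}{N}H(c,k,s_c,t_k)-\frac{C-1}{N},
$$

*and each row of $BHB^+$ sums to $1$.*

*Proof.* For (a), apply (2.2) to $f(s)=\sum_{t:\,t_k=j}G(s,t)$. If $G$ is row-stochastic, these functions add up over $j$ to the constant $1$. For that constant, (2.2) gives $1-r_c/\sigma=1/(m_c\sigma)$.

Part (b) is (a) with $G=\operatorname{diag}(P)$.

For (c), multiply $(BH)_{s,(k,j)}=\sum_cH(c,k,s_c,j)$ by (2.3). Then use $\sum_{c,j}H(c,k,s_c,j)=1$ and $\sum_k r_k=(C-1)\sigma$. Summing the result over $t$ gives $\sum_{c,k}d^{(c,k)}-(C-1)=1$. ∎

When the coordinates are independent under $P$, part (b) is [3, Theorem 3].

The last item of [3, Theorem 2] asserts that $B\mathbf 1B^+$ and $B^+\mathbf 1B$ are all-ones matrices. Scalar factors are missing there. Each row of $B$ sums to $C$, and each column of $B^+$ sums to $C\tau=C/(N\sigma)$. Together with (a), this gives

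$$
B\mathbf 1B^+=\frac{C^2}{N\sigma}\mathbf 1,\qquad (B^+\mathbf 1B)(c,k,i,j)=\frac{N}{\sigma m_cm_k}. \tag{2.4}
$$

### 2.3 The Non-linear Approach

The two remaining theorems of the thesis do not involve $B^+$.

Its Theorem 4 states recursions for the marginal forward and backward parameters. The surrounding text calls the algorithm an approximation, and it must be read that way. Example 2 below shows that the forward recursion is not an exact identity.

Its Theorem 5 concerns Viterbi decoding. We restate it as a decision problem. The reduction from satisfiability is Dong's. We shorten it by giving each clause a process of its own, which removes the need to pad the influence matrix.

**Proposition 3** (Dong [3, Theorem 5]). *Given an influence process with rational parameters and finite observation alphabets, an observation sequence, and a rational $q$, it is NP-complete to decide whether some latent path has joint probability at least $q$ with the observations. This holds already for two states per process and two time steps.*

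*Proof.* The probability of a given path can be computed in polynomial time, so the problem is in NP.

Satisfiability is NP-complete for conjunctions of clauses with three literals on distinct variables [4]. Take such a formula with $n$ variables and $\ell$ clauses, and build processes with states $\{0,1\}$ as follows.

- A variable process starts uniformly, keeps its state, and always emits $1$.
- A clause process starts in state $1$ and emits its state. It takes weight $1/3$ from each of its variables. The matrix $A^{(c,k)}$ is the identity for a positive literal and swaps the two states for a negative one.

Let every observation at times 1 and 2 be $1$. A path of positive probability is determined by a truth assignment. The path belonging to an assignment has joint probability $2^{-n}\prod_{a=1}^{\ell}(n_a/3)$, where $n_a$ counts the true literals of clause $a$. This is at least $q=2^{-n}3^{-\ell}$ exactly when the assignment satisfies the formula. ∎

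## Chapter 3. Examples

The first example checks Theorem 1 against the thesis. The second is the counterexample announced in Section 2.3.

**Example 1.** The network of four power plants in [3, Example 6] has $C=4$ and $m_c=2$. Thus $N=16$, $\sigma=2$ and $r_c=3/2$. By (2.3), an entry of $B^+$ is $5/64$ when $s_c=i$ and $-3/64$ otherwise. These are the values computed in the thesis. By (2.4), the entries of $B\mathbf 1B^+$ are $1/2$ and those of $B^+\mathbf 1B$ are $2$.

**Example 2.** Take two independent fair bits that never change and are observed without noise, so that $H$ is the identity. Let $S^{(c)}_t$ be bit $c$ at time $t$, and let the observations be $y_1=y_2=(1,1)$. The forward parameter of [3, Theorem 4] is defined as $\alpha^{(c)}_t(i)=P(S^{(c)}_t=i,\ y_1,\dots,y_t)$. Hence $\alpha^{(1)}_1(1)=\alpha^{(1)}_2(1)=1/4$. The stated recursion instead returns

$$
P(y_2\mid S^{(1)}_2=1)\,\alpha^{(1)}_1(1)=\tfrac12\cdot\tfrac14=\tfrac18 .
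$$

It counts the evidence about the second bit twice.

## Chapter 4. Conclusions

We have derived the pseudoinverse of the marginalizing operator in the full generality of the thesis. The equality of marginal totals leaves one unknown, and one average determines it. The proof needs no candidate formula, table of matrix products, case distinction or spectral decomposition.
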